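\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{mdframed}

\newcommand{\qqed}{\hfill$\square$}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Dcut}{\mathcal{D}_{\mathrm{cut}}}
\newcommand{\Dclq}{\mathcal{D}_{\mathrm{clique}}}
\newcommand{\con}{\mathrm{\Psi}_\epsilon}

\begin{document}
\title{Why is Robust Fitting Hard?\\A Proof by Loop Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Why is Robust Fitting Hard?}
\institute{}
\maketitle

\begin{abstract}
Much of robust fitting in computer vision rests on \emph{consensus maximisation}, the search for a model that agrees with as many measurements as possible. Chin, Cai and Neumann showed that this problem is NP-hard, W[1]-hard in the dimension, and APX-hard. Their proofs of the last two results use auxiliary measurements to pull the model towards a grid, and then analyse the effect of rounding it. We show that neither step is needed. All three results follow from one observation: if the measurements are differences of parameters, the inliers must add up to zero around a loop. Applied to triangles, this gives a reduction from k-CLIQUE. Applied to odd cycles, it gives a reduction from MAX-CUT that preserves the optimum exactly.
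\end{abstract}

\section{Introduction}

The data from which geometric models are estimated in computer vision usually contain outliers. A standard remedy, going back to RANSAC~\cite{fischler81}, is to score a model by the number of measurements that it explains to within a tolerance. For linear models this leads to the following problem.

\begin{problem}[MAXCON]
The input consists of measurements $\cD=\{(\ba_i,b_i)\}_{i=1}^N$ in $\mathbb{Q}^d\times\mathbb{Q}$ and a rational threshold $\epsilon\ge0$. Call $(\ba_i,b_i)$ an \emph{inlier} to $\bx\in\mathbb{R}^d$ if its \emph{residual} $|\ba_i^T\bx-b_i|$ is at most $\epsilon$. Find an $\bx$ whose number of inliers, the \emph{consensus} $\con(\bx\mid\cD)$, is largest.
\end{problem}

The decision version, MAXCON-D, also receives an integer $\psi$ and asks whether a consensus of at least $\psi$ can be reached.

\subsection{The results and their implications}\label{sec:results}

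We give simpler proofs of all three hardness theorems of Chin, Cai and Neumann~\cite{chin18}. Of these, the second has the most involved original proof.

\begin{mdframed}
MAXCON is NP-hard, and MAXCON-D is NP-complete (Section~\ref{sec:np}).
\end{mdframed}
\begin{itemize}[parsep=0em,topsep=2pt]
\item[$\implies$] An exact polynomial time algorithm would give P $=$ NP.
\end{itemize}
\begin{mdframed}
With $d$ as the parameter, MAXCON is W[1]-hard (Section~\ref{sec:w1}).
\end{mdframed}
\begin{itemize}[parsep=0em,topsep=2pt]
\item[$\implies$] An exact algorithm whose runtime is a computable function of $d$ times a polynomial in the input size would give FPT $=$ W[1].
\end{itemize}
\begin{mdframed}
As an optimisation problem, MAXCON is APX-hard (Section~\ref{sec:apx}).
\end{mdframed}
\begin{itemize}[parsep=0em,topsep=2pt]
\item[$\implies$] A polynomial time approximation scheme would give P $=$ NP.
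\end{itemize}

The only hardness results that we assume are the classical ones for k-CLIQUE and MAX-CUT. The XP and FPT algorithms in~\cite{chin18} are independent of the hardness theorems, and we do not revisit them.

\subsection{What makes the proofs simpler?}

The W[1]-hardness proof in~\cite{chin18} adapts a reduction of Giannopoulos et al.~\cite[Sec.~5]{giannopoulos09} for exact equations. It has two layers of data. A vertex layer confines $\bx$ to the vicinity of a grid point, and an edge layer tests whether that grid point is a clique. Each layer has a counting lemma, and a perturbation argument with $\epsilon<1/(|V|+2)$ shows that the layers agree~\cite[Lemmas 3--5]{chin18}. The vertex layer cannot just be deleted: for $k=3$ the three coefficient vectors of the edge layer are linearly independent, so any graph with an edge would pass the test. The recent reduction of Fichte et al.~\cite[Theorem 3]{fichte26} for temporal constraints also has two layers, and uses Sidon sets, an anchor variable and repeated constraints.

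The APX-hardness proof in~\cite{chin18}, which builds on Amaldi and Kann~\cite{amaldi95}, follows a similar plan. It spends six measurements on each clause of a MAX-2SAT instance, four of them to pull $\bx$ towards $\{-1,1\}^d$. It then rounds $\bx$,\footnote{This step needs care. It is stated in~\cite{chin18} for $\epsilon<1$, but requires $\epsilon<\frac23$: for the clause $v_1\vee v_2$ and $\frac23\le\epsilon<1$, rounding $\bx=(-\frac13,-\frac13)$ lowers the consensus from $3$ to $2$. The theorem itself is unaffected.} and uses a lower bound on the MAX-2SAT optimum to absorb the extra inliers. NP-hardness is imported separately, from an equivalent problem on slabs.

Our reductions have \emph{edge measurements only}, and they \emph{never round $\bx$}. Summing around a loop cancels $\bx$ altogether, so the clique or the cut can be read from the list of inliers. This removes the auxiliary layers, the perturbation argument and the accounting for extra inliers. The only estimate left is one triangle inequality (Lemma~\ref{lem:loop}), which serves all three theorems.

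\subsection{Which ideas are borrowed?}

Using one coordinate per clique vertex, and one family of parallel constraints per pair of coordinates, is due to~\cite{giannopoulos09}. Edges are encoded as difference constraints in~\cite{fichte26}. Labelling edges by differences so that triangles sum to zero is the known reduction from triangle detection to 3SUM; see Jafargholi and Viola~\cite[Sec.~2]{jafargholi13}, who trace it to Pagh and Pagh. Storing vertices as digits is standard in reductions to subset sum problems, e.g.,~\cite{abboud14}. In vision, loop constraints are a familiar means of detecting outliers~\cite{zach10}. Our contribution is to notice that they already enforce the consistency for which the auxiliary layers were built. The MAX-CUT construction is elementary enough that it may be folklore for exact equations.

\section{Loop closure}\label{sec:loop}

Let $\be_1,\dots,\be_d$ be the standard basis of $\mathbb{R}^d$. For indices $\alpha\ne\beta$ and an \emph{integer} $b$, we write
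\begin{align}
[\alpha,\beta;\,b] := (\be_\alpha-\be_\beta,\;b)
\end{align}
for the measurement with residual $|x_\alpha-x_\beta-b|$. Our data will be sets of such measurements, each listed once with $\alpha<\beta$. Since $[\beta,\alpha;\,-b]$ has the same residual as $[\alpha,\beta;\,b]$, an inlier may be read in either direction.

\begin{lemma}\label{lem:loop}
If $[\alpha_1,\alpha_2;\,b_1],[\alpha_2,\alpha_3;\,b_2],\dots,[\alpha_\ell,\alpha_1;\,b_\ell]$ are inliers to the same $\bx$, and $\ell\epsilon<1$, then $b_1+\dots+b_\ell=0$.
\end{lemma}
\begin{proof}
Put $\alpha_{\ell+1}=\alpha_1$. The differences $x_{\alpha_j}-x_{\alpha_{j+1}}$ sum to zero, hence
\begin{align}
\Big|\sum_{j=1}^{\ell} b_j\Big| = \Big|\sum_{j=1}^{\ell}\big(x_{\alpha_j}-x_{\alpha_{j+1}}-b_j\big)\Big| \le \ell\epsilon < 1.
\end{align}
The left side is an integer, so it is zero. \qqed
\end{proof}

The case $\ell=2$, applied to $[\alpha,\beta;\,b]$ and $[\beta,\alpha;\,-b']$, shows that
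\begin{align}\label{equ:one}
\text{if $\epsilon<\tfrac12$, each pair $\{\alpha,\beta\}$ carries at most one inlier.}
\end{align}

\section{NP-hardness}\label{sec:np}

All graphs in this paper are simple, undirected and unweighted. Our first source problem is the following.

\begin{problem}[MAX-CUT]
Split the vertices of a graph $G=(V,E)$ into two parts so as to maximise the \emph{size} of the cut, i.e., the number of edges between the parts.
\end{problem}

Deciding whether $G$ has a cut of size at least a given $\psi$ is NP-complete~\cite{garey76}.

\subsubsection{Generating the data and threshold}

Let $V=\{1,\dots,d\}$ with $d\ge2$. Take $\epsilon=\frac{1}{d+1}$ and two measurements per edge:
\begin{align}
\Dcut=\big\{\,[\alpha,\beta;\,b] \;\big|\; \{\alpha,\beta\}\in E,\ \alpha<\beta,\ b\in\{-1,1\}\,\big\}.
\end{align}

\begin{lemma}\label{lem:cut}
A cut of size $\psi$ yields an $\bx$ with $\con(\bx\mid\Dcut)\ge\psi$. Conversely, from the inliers of any $\bx$, a cut of size at least $\con(\bx\mid\Dcut)$ can be found in polynomial time.
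\end{lemma}
\begin{proof}
Given a cut, let $\bx\in\{0,1\}^d$ be the indicator vector of one part. Every edge $\{\alpha,\beta\}$ of the cut has $x_\alpha-x_\beta=\pm1$, and so carries an inlier.

Conversely, let $F\subseteq E$ be the set of edges that carry an inlier to $\bx$. By~\eqref{equ:one}, $|F|=\con(\bx\mid\Dcut)$. A cycle in $F$ has length at most $d$, so by Lemma~\ref{lem:loop} the values $\pm1$ along it sum to zero. Its length is therefore even. Hence $(V,F)$ is bipartite, and breadth-first search finds a cut that contains all of $F$. \qqed
\end{proof}

\begin{theorem}\label{thm:np}
MAXCON-D is NP-complete, and hence MAXCON is NP-hard.
\end{theorem}
\begin{proof}
The data $\Dcut$ can be built in polynomial time. By Lemma~\ref{lem:cut}, they admit a consensus of at least $\psi$ exactly when $G$ has a cut of size at least $\psi$. For membership in NP, guess $\psi$ measurements and check by linear programming that some $\bx$ has them all as inliers. \qqed
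\end{proof}

\section{Parametrised complexity}\label{sec:w1}

To keep the dimension small, we now store the vertices in the measured values rather than in the indices. The source problem is the same as in~\cite{chin18}.

\begin{problem}[k-CLIQUE]
Decide whether a graph $G=(V,E)$ has $k$ pairwise adjacent vertices.
\end{problem}

This problem is W[1]-hard with parameter $k$~\cite{downey95}.

\subsubsection{Generating the data and threshold}

Let $V=\{0,\dots,M-1\}$, so that the vertices are the digits in base $M$. We may assume $2\le k\le M$. Take $d=k$, $\epsilon=\frac14$ and
\begin{align}\label{equ:clique}
\Dclq=\big\{\,[\alpha,\beta;\;uM^\alpha-vM^\beta] \;\big|\; 1\le\alpha<\beta\le k,\ \{u,v\}\in E\,\big\},
\end{align}
where each edge is used in both orders.

\begin{lemma}\label{lem:clique}
$G$ has a $k$-clique if and only if $\con(\bx\mid\Dclq)\ge\binom{k}{2}$ for some $\bx$.
\end{lemma}
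\begin{proof}
If $v_1,\dots,v_k$ form a clique, then $x_\alpha=v_\alpha M^\alpha$ gives an inlier on every pair of indices.

Conversely, let $\bx$ have at least $\binom{k}{2}$ inliers. By~\eqref{equ:one}, every pair carries exactly one. Write it as
\begin{align}
[\alpha,\beta;\;u_{\alpha\beta}M^\alpha-u_{\beta\alpha}M^\beta],\qquad \{u_{\alpha\beta},u_{\beta\alpha}\}\in E.
\end{align}
Swapping $\alpha$ and $\beta$ here reads the same inlier backwards, so the notation is valid for all $\alpha\ne\beta$. For distinct $\alpha,\beta,\gamma$, Lemma~\ref{lem:loop} on the loop $\alpha\to\beta\to\gamma\to\alpha$ gives
\begin{align}\label{equ:digits}
u_{\alpha\beta}M^\alpha+u_{\beta\gamma}M^\beta+u_{\gamma\alpha}M^\gamma
= u_{\alpha\gamma}M^\alpha+u_{\beta\alpha}M^\beta+u_{\gamma\beta}M^\gamma.
\end{align}
Both sides are base-$M$ expansions, so $u_{\alpha\beta}=u_{\alpha\gamma}$. Thus $u_{\alpha\beta}$ depends only on $\alpha$; call it $v_\alpha$. Then $\{v_\alpha,v_\beta\}\in E$ for all $\alpha\ne\beta$, i.e., $v_1,\dots,v_k$ are distinct and form a clique. \qqed
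\end{proof}

\begin{theorem}\label{thm:w1}
MAXCON-D, and hence MAXCON, is W[1]-hard with parameter $d$.
\end{theorem}
\begin{proof}
The set $\Dclq$ has at most $2|E|\binom{k}{2}$ measurements of $O(k\log M)$ bits each, and can be built in polynomial time. As $d=k$, Lemma~\ref{lem:clique} with $\psi=\binom{k}{2}$ gives an FPT reduction from k-CLIQUE. \qqed
\end{proof}

\section{Approximability}\label{sec:apx}

No further construction is required. MAX-CUT is APX-hard~\cite{papadimitriou91,ausiello99}, and APX-hardness is preserved by L-reductions. Recall that an L-reduction maps instances forward and solutions back in polynomial time, in such a way that the first map increases the optimum, and the second the absolute error, by at most a constant factor.

\begin{theorem}\label{thm:apx}
MAXCON is APX-hard. Moreover, any approximation ratio achievable in polynomial time for MAXCON is also achievable for MAX-CUT.
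\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cut}, the maximum consensus of $\Dcut$ equals the maximum size of a cut in $G$, and each solution $\bx$ can be converted in polynomial time to a cut of at least the same value. This is an L-reduction with both constants equal to $1$, and it preserves approximation ratios. \qqed
\end{proof}

\section{Conclusions and remarks}

The three hardness theorems of~\cite{chin18} all follow from loop closure. They hold even when every measurement is a difference of two parameters, i.e., when the task is to place points on a line from their relative offsets. We end with two remarks, not needed for the theorems, which show that nothing is lost by our choice of numbers.

\subsubsection{Other thresholds}

Multiplying $\epsilon$, $\bx$ and all $b_i$ by the same positive number leaves the inliers unchanged. Also, our proofs apply verbatim with $\epsilon=0$. Hence Theorems~\ref{thm:np}--\ref{thm:apx} hold for every fixed rational $\epsilon\ge0$.

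\subsubsection{Small numbers}

The integers in the clique reduction of~\cite{chin18} are polynomially bounded. To obtain this property here, replace each $M^\alpha$ in Sec.~\ref{sec:w1} by $1+\alpha T+\alpha^2T^2$, where $T=3kM$. Only the comparison of digits in~\eqref{equ:digits} changes. That equation becomes
\begin{align}
S_0+S_1T+S_2T^2=0,\qquad S_j=p\alpha^j+q\beta^j+r\gamma^j,
\end{align}
with $p=u_{\alpha\beta}-u_{\alpha\gamma}$, $q=u_{\beta\gamma}-u_{\beta\alpha}$ and $r=u_{\gamma\alpha}-u_{\gamma\beta}$. Since $|S_0|,|S_1|<T$, divisibility by $T$ gives $S_0=0$, then $S_1=0$, and so $S_2=0$. Therefore
\begin{align}
p(\alpha-\beta)(\alpha-\gamma)=S_2-(\beta+\gamma)S_1+\beta\gamma S_0=0,
\end{align}
and $u_{\alpha\beta}=u_{\alpha\gamma}$ as before. All values are now $O(k^4M^3)$, so the three theorems remain true when the input is written in unary.

\end{document}
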